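\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[osf,sc]{mathpazo}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Reflection Proof of the Minimax Rate\\ on the Boolean Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

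\begin{abstract}
\noindent We give a short, self-contained proof of Biau's theorem on
regression over the Boolean hypercube: under a bound \(B\) on the total
quadratic influence, the minimax risk has order \(B/D^*\), where \(D^*\) is
the resolvable Fourier degree. The lower bound comes from a reflection that
moves the regression function and leaves the data unchanged. This replaces
the Varshamov--Gilbert packing, the Kullback--Leibler computation and Fano's
inequality of the original proof. What remains is a bias--variance
calculation and two elementary inequalities for binomial sums. The same tools
show that the rate holds for every admissible noise law, including zero
noise, and throughout the non-saturated regime once \(D^*\) is large. Under
the original hypotheses, they also show that the risk is asymptotic to
\(B/(4D^*)\).
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection*{Context and motivation}

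A regression function of \(d\) binary covariates has \(2^d\) values, and a
sample of size \(n\) usually visits very few of them. Estimation is still
possible when interactions among many covariates carry little weight. The
functions on \(\Hd\) whose interactions have order at most \(D\) form a space
of dimension
\[
  N(d,D)=\sum_{k=0}^D\binom dk .
\]
Comparing this dimension with the sample size, \citet{biau2026} introduced
the resolvable Fourier degree
\[
  D^*=D^*(d,n)=\max\{0\leqslant D\leqslant d:N(d,D)\leqslant n\}.
\]
His main result \citep[Theorem~4.2]{biau2026} concerns centered functions
with total quadratic influence at most \(B\). It says that their minimax risk
lies between two universal multiples of \(B/D^*\), provided that
\(d\geqslant\kappa(D^*+1)\) for a fixed \(\kappa>2\) and that \(D^*\) is large
enough.

Most of the original proof is spent on the lower bound. One shows that the
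Fourier layer of degree \(D^*+1\) has at least a constant times \(n\)
elements, and places a Varshamov--Gilbert code on it. One then computes
Kullback--Leibler divergences under Gaussian noise, reduces estimation to
testing, and applies Fano's inequality. The purpose of this paper is to show
that a dimension count can replace these steps.

\subsection*{The reflection argument}

Consider a space of functions of dimension at least \(2n\). Wherever the
\(n\) design points fall, the functions vanishing at all of them form a
subspace of at least half that dimension. Changing the sign of the component
of \(f\) in this subspace preserves both the norm of \(f\) and the data. If
\(f\) is drawn uniformly from a sphere, no estimator can recover that
component, which carries on average at least half of \(\norm f_2^2\).

On the cube, the centered functions of degree at most \(m=2D^*+3\) form such
a space, and the budget \(B\) allows a sphere of squared radius \(B/(4m)\) in
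it. The risk is therefore at least \(B/(8m)\), which is the required order.

\subsection*{Contributions and relation to the literature}

Our contribution is a simpler proof of Biau's theorem, which we state with
explicit constants as Theorem~\ref{thm:ellipsoid}. The only earlier proof we
know is the original one. Ours uses no packing, no divergence and no testing
inequality, and the parameter \(\kappa\) plays no part in it. Two
refinements then take a few lines each. Corollary~\ref{cor:all} removes the
separation between \(d\) and \(D^*\), and Corollary~\ref{cor:constant} gives
the exact asymptotic constant.

The idea behind the lower bound comes from information-based complexity.
Bounding the error of a randomized method by averaging over its inputs is
Bakhvalov's technique; see \citet{hinrichs2011}. For the unit ball of a
Hilbert space compactly embedded in \(L^2\), \citet{novak1992} proved that
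every randomized method using \(n\) function values has worst-case mean
squared error at least \(s_{2n}^2/2\), where \(s_{2n}\) is the \(2n\)-th
singular value of the embedding; see also \citet[Section~2]{krieg2019}.
Lemma~\ref{lem:reflection} is a nonadaptive version of this principle. We
prove it in full, and claim only its application to the present problem.

For the upper bound we keep Biau's estimator and cutoff, since they are part
of the statement, along with his bias--variance calculation. The estimator
goes back to the low-degree algorithm of \citet{linial1993}. Like Biau, we
locate the cutoff by comparing consecutive binomial coefficients. We do so
only at degrees up to \(d/3\), where each layer is at least twice the
preceding one. This avoids the \(\kappa\)-dependent estimates of his
Lemmas~A.1 and~A.2.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:estimator}
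the estimator. The results are stated in Section~\ref{sec:main} and discussed
in Section~\ref{sec:discussion}. All proofs are in the Appendix, and none of
them relies on the works just cited.

\section{Statistical model and Fourier notation}\label{sec:model}

\subsection*{Model, risk, and Fourier basis}

Let \(\mu\) be the uniform measure on \(\Hd\), and \(\norm{\cdot}_2\) the norm
of \(L^2(\mu)\). The data are the pairs \((X_j,Y_j)\), with
\[
  Y_j=f(X_j)+\varepsilon_j,\qquad j=1,\ldots,n.
\]
The \(X_j\) are i.i.d.\ with law \(\mu\). The \(\varepsilon_j\) are i.i.d.\
and independent of the design. Their law is called admissible if it is
centered and \(\E e^{u\varepsilon_1}\leqslant e^{\sigma^2u^2/2}\) for all
\(u\in\R\). In that case \(\E\varepsilon_1^2\leqslant\sigma^2\), as one sees
by letting \(u\to0\) in
\(1+u^2\E\varepsilon_1^2/2\leqslant\E\cosh(u\varepsilon_1)\leqslant
e^{\sigma^2u^2/2}\).

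An estimator \(T\) is a measurable function of the data with values in
\(L^2(\mu)\), and its risk is \(R(T,f)=\E\norm{T-f}_2^2\). The minimax risk
of a class \(\mathcal A\) is
\[
  R_n^*(\mathcal A)=\inf_T\,\sup_{f\in\mathcal A}\,\sup_{P_\varepsilon}R(T,f),
\]
where \(P_\varepsilon\) ranges over the admissible noise laws.

The characters \(\chi_S(x)=\prod_{i\in S}(2x_i-1)\), \(S\subseteq[d]\), are an
orthonormal basis of \(L^2(\mu)\). We denote by \(\wh f(S)\) the coordinates
of \(f\) in this basis.

\subsection*{The Fourier--Sobolev energy}

Let \(\Delta_if(x)\) be the change in \(f\) when the \(i\)-th coordinate of
\(x\) is moved from \(0\) to \(1\). Since
\(\Delta_if=2\sum_{S\ni i}\wh f(S)\chi_{S\setminus\{i\}}\), the total
quadratic influence of \(f\) is
\[
  I^{(2)}(f)=\sum_{i=1}^d\norm{\Delta_if}_2^2=4\sum_S|S|\,\wh f(S)^2 .
\]
For \(B>0\), the centered Fourier--Sobolev ellipsoid is
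\[
  \cE_B=\bigl\{f:\Hd\to\R:\ \wh f(\emptyset)=0,\ I^{(2)}(f)\leqslant B\bigr\}.
\]

\section{The empirical Fourier projection estimator}\label{sec:estimator}

The projection estimator of degree \(D\) is
\[
  \wt f_D=\sum_{|S|\leqslant D}\wt f(S)\chi_S,
  \qquad
  \wt f(S)=\frac1n\sum_{j=1}^nY_j\chi_S(X_j).
\]
Put \(V=\sigma^2+B/4\). The following bound is from
\citet[Proposition~3.1]{biau2026}; its proof is recalled in the Appendix.

\begin{proposition}[Projection risk bound]\label{prop:projection}
For every \(f\in\cE_B\), every admissible noise law and every integer
\(0\leqslant D\leqslant d\),
\[
  R(\wt f_D,f)\leqslant\frac{B}{4(D+1)}+\frac{VN(d,D)}{n}.
\]
\end{proposition}

Biau's cutoff keeps the second term below \(B/(4D^*)\). It is given by
\begin{equation}\label{eq:Dsharp}
  D_\sharp=\max\left\{0\leqslant D\leqslant D^*:
  \frac{VN(d,D)}{n}\leqslant\frac{B}{4D^*}\right\},
\end{equation}
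whenever \(D^*\geqslant1\) and this set is nonempty.

\section{Main results}\label{sec:main}

\subsection{The Fourier--Sobolev ellipsoid}

Fix an integer \(D_0\geqslant6\) such that
\begin{equation}\label{eq:D0}
  2^{\lfloor D/6\rfloor}\geqslant\frac{4V}{B}\,D
  \qquad\text{for all integers }D\geqslant D_0 .
\end{equation}
Since \(4V/B=1+4\sigma^2/B\), it can be chosen as a function of
\(\sigma^2/B\) alone.

\begin{theorem}[Minimax rate]\label{thm:ellipsoid}
Suppose that \(d>2(D^*+1)\) and \(D^*\geqslant D_0\). Then \(D_\sharp\) is
well defined, and
\[
  \frac{B}{20D^*}
  \leqslant R_n^*(\cE_B)
  \leqslant\sup_{f\in\cE_B}\,\sup_{P_\varepsilon}R(\wt f_{D_\sharp},f)
  \leqslant\frac{7B}{4D^*}.
\]
\end{theorem}

The condition \(d\geqslant\kappa(D^*+1)\) with \(\kappa>2\) implies
\(d>2(D^*+1)\). Thus Theorem~\ref{thm:ellipsoid} contains Theorem~4.2 of
\citet{biau2026}, with the same estimator and with the universal constants
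\(c=1/20\) and \(C=7/4\). In particular, it applies for all large \(n\) in his
regular resolution window, where \(d\geqslant\kappa(D^*+1)\) and
\(D^*\to\infty\).

\subsection{Two refinements}

The first refinement requires only that the cube have more vertices than
there are observations.

\begin{corollary}[The whole non-saturated regime]\label{cor:all}
If \(n<2^d\) and \(D^*\geqslant D_0\), then the conclusions of
Theorem~\ref{thm:ellipsoid} hold with \(20\) replaced by \(28\).
\end{corollary}

The second closes the gap between the two constants in the regular resolution
window.

\begin{corollary}[Exact constant]\label{cor:constant}
Fix \(\kappa>2\), \(B\) and \(\sigma^2\). As \(D^*\to\infty\), uniformly over
the pairs \((d,n)\) with \(d\geqslant\kappa(D^*+1)\),
\[
  R_n^*(\cE_B)=\frac{B}{4D^*}
  \left(1+O\Bigl(\frac{\log D^*}{D^*}\Bigr)\right).
\]
\end{corollary}

\section{Discussion and connections}\label{sec:discussion}

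\paragraph{Noise and design.}
The reflection is performed with the design and the noise held fixed. All our
bounds therefore hold for each admissible noise law separately, even when that
law is known and even when the noise is zero. This explains why \(\sigma^2\)
is absent from the rate. The lower bounds in Theorem~\ref{thm:ellipsoid} and
Corollary~\ref{cor:constant} also hold for any design chosen in advance. The
one in Corollary~\ref{cor:all} uses the randomness of the design, as it must:
without noise, the values at \(2^d-1\) distinct vertices determine a centered
function.

\paragraph{Exact constants.}
Exact minimax constants over ellipsoids originate with \citet{pinsker1980},
whose estimator shrinks the empirical coefficients. \citet{lu2024} obtain
such constants for kernel regression on high-dimensional spheres, with \(n\)
polynomial in the dimension. In Corollary~\ref{cor:constant}, plain truncation
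suffices. Lowering the degree from \(D^*\) by \(O(\log D^*)\) makes the
variance negligible and leaves the bias bound unchanged to first order.

\paragraph{Related models.}
\citet{biau2026} also treats two monotone models. We do not revisit them, and
the reflection used here need not preserve monotonicity. Minimax risk and
random-design effects for regression on subsets of fixed cardinality are
studied in \citet{biau2026b}.

\appendix
\section{Appendix: Main proofs}

\subsection{Proof of Proposition~\ref{prop:projection}}

The constraint \(I^{(2)}(f)\leqslant B\) gives
\(\sum_{|S|>D}\wh f(S)^2\leqslant B/(4(D+1))\). As \(f\) is centered, the case
\(D=0\) reads \(\norm f_2^2\leqslant B/4\), so that \(\E Y_1^2\leqslant V\).
Since \(\chi_S^2=1\), each \(\wt f(S)\) has mean \(\wh f(S)\) and variance at
most \(V/n\). By Parseval's identity,
\[
  R(\wt f_D,f)
  =\sum_{|S|>D}\wh f(S)^2+\sum_{|S|\leqslant D}\operatorname{Var}\wt f(S)
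  \leqslant\frac{B}{4(D+1)}+\frac{VN(d,D)}{n}.
\]

\subsection{Elementary tools}

\begin{lemma}[Reflection]\label{lem:reflection}
Let \(1\leqslant m\leqslant d\), and let \(Z\leqslant n\) be the number of
distinct design points. For every estimator \(T\) and every noise law,
\[
  \sup_{f\in\cE_B}R(T,f)
  \geqslant\frac{B}{4m}\left(1-\frac{\E Z}{N(d,m)-1}\right).
\]
\end{lemma}

\begin{proof}
The space \(H=\operatorname{span}\{\chi_S:1\leqslant|S|\leqslant m\}\) has
dimension \(M=N(d,m)-1\). Draw \(F\) uniformly from the sphere of \(H\) with
squared radius \(r^2=B/(4m)\), independently of the design and the noise. Then
\(F\) is centered and \(I^{(2)}(F)\leqslant4mr^2=B\), so \(F\in\cE_B\).

Hold the design and the noise fixed. Write \(T_h\) for the estimate obtained
when the regression function is \(h\), and \(\E_F\) for expectation over
\(F\). Let \(P\) be the orthogonal projection of \(H\) onto
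\[
  K=\{h\in H:h(X_1)=\cdots=h(X_n)=0\},
  \qquad \dim K\geqslant M-Z .
\]
The reflected function \(F'=F-2PF\) has the same law as \(F\), because
\(\mathrm{Id}-2P\) is an isometry of \(H\). It agrees with \(F\) at every
design point, so \(T_{F'}=T_F\). Using
\(\norm{a}_2^2+\norm{b}_2^2\geqslant\frac12\norm{a-b}_2^2\), we obtain
\[
  \E_F\norm{T_F-F}_2^2
  =\frac12\,\E_F\Bigl[\norm{T_F-F}_2^2+\norm{T_F-F'}_2^2\Bigr]
  \geqslant\E_F\norm{PF}_2^2
  =r^2\,\frac{\dim K}{M}.
\]
The last equality holds because, by symmetry, each coordinate of \(F\) in any
orthonormal basis of \(H\) has second moment \(r^2/M\). Now integrate over the
design and the noise. By Fubini's theorem,
\(\E_FR(T,F)\geqslant r^2(1-\E Z/M)\), and the supremum over \(\cE_B\) is at
least this average.
\end{proof}

\begin{lemma}[Binomial sums]\label{lem:binomial}
Let \(1\leqslant k\leqslant d\).
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
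\item \(N(d,k)\geqslant(d/k-1)\,N(d,k-1)\).
\item If \(d>2k\), then \(N(d,2k+1)\geqslant2N(d,k)\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum
\(\binom d\ell=\frac{d-\ell+1}{\ell}\binom d{\ell-1}
\geqslant(d/k-1)\binom d{\ell-1}\) over \(1\leqslant\ell\leqslant k\).
For (ii), sum \(\binom d{2k+1-\ell}\geqslant\binom d\ell\) over
\(0\leqslant\ell\leqslant k\); this inequality holds because \(2k+1-\ell\)
lies between \(\ell\) and \(d-\ell\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ellipsoid}}

\emph{Lower bound.} Take \(m=2D^*+3\leqslant d\). By
Lemma~\ref{lem:binomial}(ii) and the maximality of \(D^*\), we have
\(N(d,m)\geqslant2N(d,D^*+1)\geqslant2n+2\). Since \(Z\leqslant n\) and
\(D^*\geqslant6\), Lemma~\ref{lem:reflection} gives
\[
  R_n^*(\cE_B)\geqslant\frac{B}{8(2D^*+3)}\geqslant\frac{B}{20D^*}.
\]

\emph{Upper bound.} Take \(t=\lfloor D^*/6\rfloor\), so that
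\(2t\leqslant D^*/3\leqslant d/3\). By Lemma~\ref{lem:binomial}(i), \(N(d,k)\)
at least doubles at each step up to \(k=2t\). Together with \eqref{eq:D0},
this gives
\[
  N(d,t)\leqslant2^{-t}N(d,2t)\leqslant2^{-t}n\leqslant\frac{Bn}{4VD^*}.
\]
Hence \(t\) belongs to the set in \eqref{eq:Dsharp}, and
\(D_\sharp+1\geqslant t+1>D^*/6\). By Proposition~\ref{prop:projection}, for
every \(f\in\cE_B\) and every admissible noise law,
\[
  R(\wt f_{D_\sharp},f)\leqslant\frac{6B}{4D^*}+\frac{B}{4D^*}=\frac{7B}{4D^*}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

The proof of the upper bound did not use the hypothesis \(d>2(D^*+1)\). It
therefore suffices to prove the lower bound when \(d\leqslant2(D^*+1)\). Put
\(L=2^d\), and note that \(L\geqslant2^{D^*}\geqslant64\). The design misses a
given vertex with probability
\((1-1/L)^n\geqslant(1-1/L)^{L-1}\geqslant1/e\). Hence
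\(\E Z\leqslant(1-1/e)L\leqslant\frac23(L-1)\), and
Lemma~\ref{lem:reflection} with \(m=d\) yields
\[
  R_n^*(\cE_B)\geqslant\frac{B}{12d}
  \geqslant\frac{B}{24(D^*+1)}\geqslant\frac{B}{28D^*}.
\]

\subsection{Proof of Corollary~\ref{cor:constant}}

Put \(t=\lceil2\log D^*/\log(\kappa/2)\rceil\) and \(m=D^*+1+t\). Once \(D^*\)
exceeds a threshold depending only on \(\kappa\), we have \(t\leqslant D^*/2\)
and
\[
  \frac dm-1\geqslant\frac{\kappa(D^*+1)}{m}-1\geqslant\frac\kappa2,
\]
because the middle expression tends to \(\kappa-1>\kappa/2\). In particular
\(m\leqslant d\), and Lemma~\ref{lem:binomial}(i) gives
\(N(d,k)\geqslant(\kappa/2)N(d,k-1)\) for \(1\leqslant k\leqslant m\). Apply
this \(t\) times on each side of \(N(d,D^*)\leqslant n<N(d,D^*+1)\). Since
\((\kappa/2)^t\geqslant(D^*)^2\), we get
\[
  N(d,D^*-t)\leqslant\frac{n}{(D^*)^2},
  \qquad
  N(d,m)-1\geqslant(D^*)^2\,n .
\]
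Lemma~\ref{lem:reflection}, and Proposition~\ref{prop:projection} with
\(D=D^*-t\), now give
\[
  \frac{B}{4(D^*+1+t)}\left(1-\frac1{(D^*)^2}\right)
  \leqslant R_n^*(\cE_B)
  \leqslant\frac{B}{4(D^*+1-t)}+\frac{V}{(D^*)^2}.
\]
The claim follows because \(t=O(\log D^*)\).

\end{document}
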